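# Linear Bounds and Monotone Counts Simplify Active Context Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahverdikondori, Etesami and Kiyavash showed that a bandit learner with $n$ treatments and $T$ rounds, free to choose which subpopulation it samples, has minimax context-weighted simple regret of order $\sqrt{n/T}\,\|\mathbf p\|_{2/3}$, where $\mathbf p$ is the population distribution. They also showed that their Explore-Explore-Then-Commit (EETC) algorithm attains this rate without knowing $\mathbf p$. We give a simpler proof of the whole result, with explicit constants. The lower bound applies $z\ge 1+\ln z$ to one prior that does not depend on the policy. The bound is linear in the sample counts, so the learner's allocation cancels. For EETC, we observe that the switching rule and the target sample sizes are monotone in the observed counts. It is then enough to control the counts at one deterministic time, and the accuracy of the final estimate of $\mathbf p$ need not be analyzed. The passive and budgeted rates follow from the same lemmas.

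## 1 Introduction

When the best treatment differs between subpopulations, an experiment must divide its budget among several bandit problems. A passive experimenter accepts subjects as they arrive, whereas an active one decides whom to recruit. Both are judged by the loss of their final recommendations, averaged over the population distribution $\mathbf p$.

Shahverdikondori, Etesami and Kiyavash [SEK26] determined the value of this control. Their main result is that $\sqrt{n/T}\,\|\mathbf p\|_{2/3}$ is the optimal rate for large $T$, and it has three parts:

1. No policy does better, even if it knows $\mathbf p$ and adapts to the rewards (their Lemma 3.1).
2. Sampling subpopulation $j$ in proportion to $p_j^{2/3}$ attains the rate (their Lemmas 3.2 and 3.3 and Proposition 3.4).
3. EETC attains it without knowing $\mathbf p$ (their Theorem 4.1).

We reprove all three parts, for the same algorithms, together with the accompanying passive and budgeted rates.

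The proof in [SEK26] is the only earlier proof of this result that we know. Several ingredients are older. The two-thirds allocation appears in the work of Manski and Tetenov [MT15] on trials with predetermined sample sizes. Our hard instances are products of the planted-arm instances of Auer et al. [ACFS02], and we handle random sample sizes with the integral formula of Chao and Strawderman [CS72]. Appendix A gives further attributions and compares the two proofs.

**Contributions.** The argument becomes simpler in three places.

- **Lower bound.** The original proof chooses arms and gaps according to the policy, applies the divergence decomposition and the Bretagnolle–Huber and Jensen inequalities, and then optimizes over allocations. We fix the instances in advance and apply one scalar inequality to a likelihood ratio. Nothing remains to be optimized.
- **Known distribution.** A one-line integral replaces the concentration argument, and gives the upper bounds at every horizon. One sign check replaces the KKT analysis of the budgeted problem and also yields its lower bound.
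- **Unknown distribution.** Monotonicity replaces the time-uniform confidence event, the second confidence event for the active phase, and the perturbation analysis of the estimated allocation.

## 2 Problem Setup

**Notation.** Write $[k]=\{1,\dots,k\}$. For a nonnegative vector $\mathbf u$, let $u_{\max}$ and $u_{\min}$ be its extreme entries and let $\|\mathbf u\|_r=(\sum_j u_j^r)^{1/r}$. Inequalities between vectors are coordinatewise.

There are $n\ge2$ treatments and $k$ subpopulations, whose distribution $\mathbf p$ has positive entries. An instance assigns to each pair $(a,j)\in[n]\times[k]$ a reward distribution on $[0,1]$ with mean $\mu_{a,j}$.

Before each round $t\in[T]$, the learner declares the round *passive* or *active*. In a passive round, the subpopulation $C_t$ is a fresh draw from $\mathbf p$. In an active round, the learner chooses $C_t$. Knowing $C_t$, it then selects a treatment $A_t$ and receives a fresh reward $Y_t$ from the distribution of $(A_t,C_t)$. Let $N_j(t)$ count the visits to subpopulation $j$ in the first $t$ rounds.

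At the end, the learner recommends a treatment $\hat a_j$ for each $j$, with gap $\Delta_j=\max_a\mu_{a,j}-\mu_{\hat a_j,j}$. The worst-case simple regret of a policy $\pi$ is
$$
\mathrm{SR}(\pi,T,\mathbf p)=\sup_{\text{instances}}\ \sum_j p_j\,\mathbb E[\Delta_j].
$$

For a positive probability vector $\mathbf q$, put $S_{\mathbf p}(\mathbf q)=\sum_j p_j/\sqrt{q_j}$. Also put
$$
Z=\sum_j p_j^{2/3},\qquad q_j^*=p_j^{2/3}/Z .
$$
Substitution gives
$$
p_j(q_j^*)^{-3/2}=Z^{3/2}=\|\mathbf p\|_{2/3}=S_{\mathbf p}(\mathbf q^*)\qquad\text{for every } j. \tag{1}
$$
We have $1\le Z\le k^{1/3}\le p_{\min}^{-1/3}$, where the middle inequality follows from concavity. In particular, $q_j^*\ge p_{\min}$.

### 2.1 Policy Classes

A general policy may randomize and use its entire history. In all lower bounds it may also know $\mathbf p$. For $\alpha\in[0,1]$, the class $\Pi_\alpha$ consists of the policies that use at most $\alpha T$ active rounds. Thus $\Pi_0$ is the class of passive policies, and $\Pi_1$ is unrestricted.

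A policy is *history-free* if its subpopulations are drawn independently from distributions fixed before the experiment. These distributions may vary with $t$ and may be point masses. The proportions $\mathbb E N_j(T)/T$ of such a policy are the same on all instances.

### 2.2 Within-Subpopulation Bandit Subroutine

The algorithms of [SEK26] take as input an anytime algorithm $\mathcal A_{\mathrm{SR}}$ for a single $n$-armed bandit, with simple regret $O(\sqrt{n/m})$ after $m$ pulls. They run a separate copy in each subpopulation. Since gaps are at most one, we can write this assumption as
$$
\text{expected gap after } m \text{ pulls}\ \le\ K\sqrt{\frac n{m+2}}\qquad(m\ge0), \tag{2}
$$
with $K$ a universal constant.

Such subroutines are classical. Given a horizon $h$, MOSS has cumulative pseudo-regret at most $49\sqrt{nh}$ on every $n$-armed bandit with rewards in $[0,1]$ [AB09]. (For $h<n$ this bound is trivial.) Restart it on blocks of lengths $1,2,4,\dots$, and recommend the arm of a uniformly chosen round of the last completed block. That block has length at least $(m+2)/4$, so (2) holds with $K=98$.

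## 3 Known Subpopulation Distribution

We first state a lower and an upper bound in terms of expected counts. The active, passive and budgeted rates then correspond to three choices of a vector $\mathbf q$. Proofs not given here are in Appendix B.

### 3.1 Optimality of the Two-Thirds Allocation

The tangent plane of the convex function $S_{\mathbf p}$ at $\mathbf q$ is
$$
\Lambda_{\mathbf q}(\mathbf x)=\sum_j\frac{p_j}{2\sqrt{q_j}}\Big(3-\frac{x_j}{q_j}\Big)
=S_{\mathbf p}(\mathbf q)-\frac12\sum_j p_jq_j^{-3/2}(x_j-q_j). \tag{3}
$$
The next lemma turns this plane into a regret bound.

**Lemma 3.1 (Linear Lower Bound).** *Let $\mathbf q$ be a probability vector with $Tq_{\min}\ge n$. There is a prior on Bernoulli instances such that every policy $\pi$ satisfies*
$$
\mathrm{SR}(\pi,T,\mathbf p)\ge\frac1{144}\sqrt{\frac nT}\;\Lambda_{\mathbf q}(\mathbf x),
$$
*where $x_j=\mathbb E N_j(T)/T$ and the expectation includes the prior.*

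**Proof sketch.** Independently in each subpopulation, toss a fair coin. On heads, all treatments are equal. On tails, a random treatment has an advantage of order $\sqrt{n/(Tq_j)}$. The probability of finding that treatment is bounded by an affine function of the expected number of visits given heads. This conditional expectation is at most $2Tx_j$, however the policy adapts.

**Lemma 3.2 (Upper Bound from Expected Counts).** *On every instance, a history-free policy that uses $\mathcal A_{\mathrm{SR}}$ satisfies*
$$
\mathbb E[\Delta_j]\le K\sqrt{\frac n{1+\mathbb E N_j(T)}}\qquad\text{for every } j.
$$

These two lemmas give the first two parts of the main result.

**Theorem 3.3 (Minimax Rate).** *Let $\pi^*$ draw every $C_t$ independently from $\mathbf q^*$ and use $\mathcal A_{\mathrm{SR}}$. If $Tq^*_{\min}\ge n$, and in particular if $T\ge n/p_{\min}$, then*
$$
\frac1{144}\sqrt{\frac nT}\,\|\mathbf p\|_{2/3}\ \le\ \inf_{\pi}\mathrm{SR}(\pi,T,\mathbf p)\ \le\ \mathrm{SR}(\pi^*,T,\mathbf p)\ \le\ K\sqrt{\frac nT}\,\|\mathbf p\|_{2/3}.
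$$
*The upper bound holds for every $T$.*

*Proof.* Take $\mathbf q=\mathbf q^*$. By (1), the coefficients $p_jq_j^{-3/2}$ in (3) are all equal. Hence $\Lambda_{\mathbf q^*}(\mathbf x)=\|\mathbf p\|_{2/3}$ for every probability vector $\mathbf x$, and Lemma 3.1 gives the lower bound. Lemma 3.2, with $\mathbb EN_j(T)=Tq_j^*$, gives the upper bound. ∎

### 3.2 Comparing Active and Passive Policies

For a history-free policy with proportions $\mathbf q$, Lemma 3.1 applies with $\mathbf x=\mathbf q$. If the policy uses $\mathcal A_{\mathrm{SR}}$ and $Tq_{\min}\ge n$, the two lemmas therefore show that its regret is $\Theta(\sqrt{n/T}\,S_{\mathbf p}(\mathbf q))$. The lower bound holds whatever rule selects the treatments.

Taking $\mathbf q=\mathbf p$ gives the optimal passive rate $\sqrt{n/T}\sum_j\sqrt{p_j}$. The ratio of the passive rate to the active rate is $R(\mathbf p)=Z^{-3/2}\sum_j\sqrt{p_j}$.

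**Lemma 3.4 (Size of the Gap).** *Every $\mathbf p$ satisfies $1\le R(\mathbf p)\le k^{1/4}$, and some $\mathbf p$ satisfies $R(\mathbf p)\ge k^{1/4}/\sqrt8$.*

### 3.3 Limited Active Budget

Let $v_\alpha$ be the minimum of $S_{\mathbf p}(\mathbf x)$ over positive probability vectors $\mathbf x\ge(1-\alpha)\mathbf p$. The $\alpha$-active algorithm of [SEK26] sets
$$
q_j=\max\{(1-\alpha)p_j,\ c\,p_j^{2/3}\},\qquad\text{with } c \text{ chosen so that }\sum_jq_j=1. \tag{4}
$$
It plays $(1-\alpha)T$ passive rounds and draws the remaining subpopulations, if any, from $\mathbf r=(\mathbf q-(1-\alpha)\mathbf p)/\alpha$. We round the number of passive rounds up, so that the resulting policy $\pi_\alpha$ lies in $\Pi_\alpha$. The upper bound below also holds if one rounds down.

To describe the budget that suffices for the fully active rate, define for $\mathbf u\ge0$
$$
\phi_j(\mathbf u)=u_{\max}^{1/3}u_j^{2/3},\qquad \Phi(\mathbf u)=\sum_j\phi_j(\mathbf u).
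$$

**Theorem 3.5 (Budgeted Rate).** *The vector (4) attains $v_\alpha$. If $T\ge n/p_{\min}$, then*
$$
\frac1{144}\sqrt{\frac nT}\,v_\alpha\ \le\ \inf_{\pi\in\Pi_\alpha}\mathrm{SR}(\pi,T,\mathbf p)\ \le\ \mathrm{SR}(\pi_\alpha,T,\mathbf p)\ \le\ K\sqrt{\frac nT}\,v_\alpha .
$$
*The upper bound holds for every $T$. Moreover, $v_\alpha=\|\mathbf p\|_{2/3}$ whenever $\alpha\ge\alpha_{\min}(\mathbf p):=1-1/\Phi(\mathbf p)$.*

## 4 Unknown Subpopulation Distribution

We turn to the third part of the main result. We recall EETC and then rewrite it in terms of counts.

### 4.1 The EETC Algorithm

Let $\hat{\mathbf p}(t)=\mathbf N(t)/t$. EETC [SEK26] uses the stopping times
$$
\tau_1=\inf\{t:\min_jN_j(t)\ge\ln(kT^2)\},\qquad
\tau_2=\inf\{t\ge\tau_1+1:\ t/T>1-\alpha_{\min}(\hat{\mathbf p}(t))\},
$$
where $\inf\emptyset=\infty$. Treatments and recommendations always come from the copies of $\mathcal A_{\mathrm{SR}}$. Subpopulations are selected as follows.

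1. Play passively through round $\tau=\min\{\tau_2,T\}$, and freeze the estimate $\hat{\mathbf p}=\hat{\mathbf p}(\tau-1)$.
2. Set $q_j=\max\{(\tau/T)\hat p_j,\ c\,\hat p_j^{2/3}\}$, with $c\ge0$ chosen so that $\sum_jq_j=1$. If $\tau=T$, take $c=0$.
3. In each remaining round, independently select subpopulation $j$ with probability $r_j=(Tq_j-\tau\hat p_j)/(T-\tau)$.

Given the passive phase, the expected final count of subpopulation $j$ is
$$
M_j=N_j(\tau)+Tq_j-\tau\hat p_j .
$$

### 4.2 Analysis by Monotonicity

Each $\phi_j$ is nondecreasing in every coordinate and homogeneous of degree one. Moreover,
$$
\phi_j(\mathbf u)\ge u_j,\qquad \phi_j(\mathbf p)=\Phi(\mathbf p)\,q_j^*,\qquad 1\le\Phi(\mathbf p)\le k^{1/3}. \tag{5}
$$
By homogeneity, the test that defines $\tau_2$ is exactly
$$
\Phi(\mathbf N(t))>T. \tag{6}
$$
We can thus read $\phi_j(\mathbf N(t))$ as a target sample size for subpopulation $j$. The targets never decrease, and EETC switches when their sum exceeds the horizon. In expectation, it then meets the last affordable targets to within one sample.

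**Lemma 4.1 (EETC Meets Its Targets).** *Let $\mathbf u=\mathbf N(\tau-1)$. If $\Phi(\mathbf u)\le T$, then $1+M_j\ge\phi_j(\mathbf u)$ for every $j$.*

It remains to find one time before the switch at which the targets are already of order $Tq_j^*$. The deterministic time $\lfloor T/(2\Phi(\mathbf p))\rfloor$ works with high probability, which gives the following guarantee.

**Theorem 4.2 (Regret of EETC).** *If $Tp_{\min}\ge24\,\Phi(\mathbf p)\ln(2kT)$, then*
$$
\mathrm{SR}(\mathrm{EETC},T,\mathbf p)\le K\sqrt{\frac{6n}T}\,\|\mathbf p\|_{2/3}+\frac1T .
$$

Since $\|\mathbf p\|_{2/3}\ge1$, this matches the lower bound of Theorem 3.3 up to a universal constant. The proof in [SEK26] takes $T$ large enough that $Tp_{\min}>24k^{1/3}\ln(2kT^2)$. By (5), that condition implies ours.

## 5 Conclusion

Two observations account for the rate $\sqrt{n/T}\,\|\mathbf p\|_{2/3}$. With gaps proportional to $p_j^{-1/3}$, a sample reduces the linear lower bound by the same amount wherever it is spent, so adaptive allocation cannot improve the rate. When $\mathbf p$ is unknown, the targets of EETC reach the right order before it switches, and later observations can only raise them.

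# Appendix

Appendix A discusses earlier work, and Appendix B completes the proofs.

## A Further Discussion of Earlier Work

**The Original Lower Bound.** The proof in [SEK26] uses $2^k$ instances, with two candidate treatments in each subpopulation. The second candidate and the gap are defined through expected counts under that same family of instances. As written, these definitions are circular and need a further argument. A prior fixed in advance avoids the issue. We keep one idea from their proof: conditioning on an event of prior probability $1/2$ at most doubles an expected count.

**The Original Analysis of EETC.** That proof first modifies the algorithm by one round. It controls $\hat{\mathbf p}(t)$ at all sufficiently late times, splits the subpopulations by their expected number of active samples, and applies concentration again. Finally, it compares the estimated allocation with $\mathbf q^*$. Our proof treats the unmodified algorithm, including runs in which it never switches, and applies concentration at a single time.

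**Change of Measure in Bandits.** Comparing a planted arm with an instance whose arms are all equal is the method of [ACFS02]. It is usually completed with the Pinsker and Jensen inequalities, as in [Wan26, Lemma 4] for several tasks with passive arrivals. Under active selection, the expected counts also depend on the instance. This is why we give the all-equal case positive prior mass. Our use of $z\ge1+\ln z$ is a special case of the variational bound for relative entropy, in the form used in [NWJ10]. Related short change-of-measure proofs appear in [GMS19].

**Allocation Across Groups.** Manski and Tetenov [MT15, Section 3.5] obtain the two-thirds rule by minimizing a regret upper bound over predetermined designs. Gabillon et al. [GGLB11] study adaptive allocation among several bandits, with a focus on the probability of misidentifying a best arm.

## B Omitted Proofs

No result of [SEK26] is used below. Apart from elementary inequalities and the assumption (2) on the input subroutine, we need only the Chernoff bounds [DP09]: if $X$ is binomial with mean $\lambda$, then
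$$
\mathbb P(X<\lambda/2)\le e^{-\lambda/8},\qquad \mathbb P(X>2\lambda)\le e^{-\lambda/3}. \tag{7}
$$
The main result rests on B.1.1, B.1.2 and B.2. Sections B.1.3 and B.1.4 prove the accompanying statements.

### B.1 Proofs of Section 3

#### B.1.1 Proof of Lemma 3.1

Let $\theta_1,\dots,\theta_k$ be independent, with $\mathbb P(\theta_j=0)=1/2$ and $\mathbb P(\theta_j=a)=1/(2n)$ for $a\in[n]$. Given $\theta$, rewards are Bernoulli with means
$$
\mu_{a,j}=\frac12+\delta_j\mathbf 1\{\theta_j=a\},\qquad \delta_j=\frac1{12}\sqrt{\frac n{Tq_j}}\le\frac1{12}.
$$

Fix $j$. For $a\in\{0,\dots,n\}$, let $\mathbb P_a$ be the law of the transcript, including the recommendations, given $\theta_j=a$. For $a\in[n]$, let $N_{a,j}$ be the number of rounds with $(A_t,C_t)=(a,j)$.

In the probability of a transcript given $\theta$, only the reward factors depend on $\theta$. Changing $\theta_j$ from $0$ to $a\in[n]$ multiplies this probability by
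$$
L_a=\prod_{t:\,(A_t,C_t)=(a,j)}\big(1+2\delta_j(2Y_t-1)\big).
$$
The other coordinates of $\theta$ are independent of $\theta_j$ and do not appear in $L_a$. Averaging over them gives $d\mathbb P_a=L_a\,d\mathbb P_0$. Under $\mathbb P_0$, each reward in the product is a fair bit given everything that precedes it, so
$$
\mathbb E_0\ln L_a=\tfrac12\ln(1-4\delta_j^2)\,\mathbb E_0N_{a,j}\ \ge\ -3\delta_j^2\,\mathbb E_0N_{a,j}.
$$

Apply $z\ge1+\ln z$ to $z=L_a\big(1-\frac12\mathbf 1\{\hat a_j=a\}\big)$ and take expectations under $\mathbb P_0$. Since $\mathbb E_0z=1-\frac12\mathbb P_a(\hat a_j=a)$, we obtain
$$
\tfrac12\,\mathbb P_a(\hat a_j=a)\le(\ln2)\,\mathbb P_0(\hat a_j=a)+3\delta_j^2\,\mathbb E_0N_{a,j}.
$$
Average this over $a\in[n]$. We have $(\ln 2)/n\le3/8$, and $\mathbb P(\theta_j=0)=1/2$ implies $\mathbb E_0N_j(T)\le2Tx_j$. Therefore
$$
\mathbb P(\hat a_j=\theta_j)\le\frac{\ln2+3\delta_j^2\,\mathbb E_0N_j(T)}n\le\frac38+\frac{x_j}{24q_j}.
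$$
Finally, $\Delta_j=\delta_j(\mathbf 1\{\theta_j\ne0\}-\mathbf 1\{\hat a_j=\theta_j\})$, so
$$
\sum_jp_j\,\mathbb E[\Delta_j]\ \ge\ \sum_j\frac{p_j\delta_j}{24}\Big(3-\frac{x_j}{q_j}\Big)=\frac1{144}\sqrt{\frac nT}\;\Lambda_{\mathbf q}(\mathbf x).
$$
The worst-case regret is at least this prior average. ∎

#### B.1.2 Proof of Lemma 3.2

The variable $X=1+N_j(T)$ is a sum of independent Bernoulli variables, one of which is constant. A Bernoulli variable $B$ with mean $b$ satisfies $\mathbb Es^B=1-b(1-s)\le e^{-b(1-s)}$ for $0<s\le1$. Hence
$$
\mathbb E\frac1{X+1}=\int_0^1\mathbb E s^X\,ds\le\int_0^1e^{-(1-s)\mathbb EX}\,ds\le\frac1{\mathbb EX}.
$$
Given the sequence of subpopulations, copy $j$ of $\mathcal A_{\mathrm{SR}}$ plays an ordinary bandit for $N_j(T)$ rounds. By (2) and concavity of the square root,
$$
\mathbb E[\Delta_j]\le K\,\mathbb E\sqrt{\frac n{X+1}}\le K\sqrt{\frac n{\mathbb EX}}.\qquad∎
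$$

#### B.1.3 Proof of Lemma 3.4

By convexity, $\sum_j\sqrt{p_j}=S_{\mathbf p}(\mathbf p)\ge\Lambda_{\mathbf q^*}(\mathbf p)=Z^{3/2}$, so $R(\mathbf p)\ge1$.

The rest is essentially the calculation in [SEK26]. Hölder's inequality and $Z\ge1$ give $\sum_j\sqrt{p_j}\le k^{1/4}Z^{3/4}\le k^{1/4}Z^{3/2}$. For tightness, let $k-1$ entries of $\mathbf p$ equal $k^{-3/2}$. The remaining entry is at least as large, so $\sum_j\sqrt{p_j}\ge k^{1/4}$, while $Z\le2$. ∎

#### B.1.4 Proof of Theorem 3.5

*The allocation.* The sum in (4) is continuous and unbounded in $c$, and it is at most $1$ at $c=p_{\min}^{1/3}$. So there is a solution $c\ge p_{\min}^{1/3}$, and it gives $q_{\min}\ge p_{\min}$. Each $q_j$ is nondecreasing in $c$, so all solutions give the same $\mathbf q$.

Let $\mathbf x\ge(1-\alpha)\mathbf p$ be a probability vector. For every $j$,
$$
\big(p_jq_j^{-3/2}-c^{-3/2}\big)(x_j-q_j)\le0 .
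$$
Indeed, the first factor is never positive, and if it is negative then $q_j=(1-\alpha)p_j\le x_j$. Summing over $j$ and using (3) gives
$$
\Lambda_{\mathbf q}(\mathbf x)\ge S_{\mathbf p}(\mathbf q). \tag{8}
$$
Since $S_{\mathbf p}\ge\Lambda_{\mathbf q}$ by convexity, it follows that $S_{\mathbf p}(\mathbf q)=v_\alpha$.

*Lower bound.* A round is declared passive before its subpopulation is drawn. Every policy in $\Pi_\alpha$ therefore satisfies
$$
\mathbb EN_j(T)\ge p_j\sum_t\mathbb P(\text{round } t\text{ is passive})\ge(1-\alpha)Tp_j .
$$
Lemma 3.1 and (8) give the lower bound.

*Upper bound.* If there are $s$ passive rounds, where $|s-(1-\alpha)T|<1$, then
$$
\mathbb EN_j(T)=sp_j+(T-s)r_j=Tq_j+\big(s-(1-\alpha)T\big)(p_j-r_j)\ge Tq_j-1 .
$$
For $\alpha=0$ we simply have $\mathbb EN_j(T)=Tq_j$. Lemma 3.2 gives the upper bound.

*Threshold.* We always have $v_\alpha\ge\|\mathbf p\|_{2/3}$, because $S_{\mathbf p}\ge\Lambda_{\mathbf q^*}=\|\mathbf p\|_{2/3}$ on the simplex. Equality holds if $\mathbf q^*\ge(1-\alpha)\mathbf p$. This condition reads $(1-\alpha)p_{\max}^{1/3}Z\le1$, which is $\alpha\ge\alpha_{\min}(\mathbf p)$. ∎

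### B.2 Proofs of Section 4

#### B.2.1 Proof of Lemma 4.1

Since $\mathbf u=(\tau-1)\hat{\mathbf p}$, we have $\tau\hat p_j=u_j+\hat p_j$. Hence, for some $\gamma\ge0$ that does not depend on $j$,
$$
M_j\ge Tq_j-\hat p_j,\qquad Tq_j=\max\{u_j+\hat p_j,\ \gamma\,\phi_j(\mathbf u)\}.
$$
It suffices to show that each $d_j=\phi_j(\mathbf u)+\hat p_j-Tq_j$ is at most $1$. If $\gamma\ge1$, then $d_j\le\hat p_j\le1$. If $\gamma<1$, then all the $d_j$ are nonnegative because $\phi_j(\mathbf u)\ge u_j$, and their sum is $\Phi(\mathbf u)+1-T\le1$. ∎

#### B.2.2 Proof of Theorem 4.2

Draw $T$ independent subpopulations from $\mathbf p$ in advance, and let the passive phase read them in order. Write $\widetilde{\mathbf N}(t)$ for their counts, so that $\mathbf N(t)=\widetilde{\mathbf N}(t)$ for $t\le\tau$.

Put $m=\lfloor T/(2\Phi(\mathbf p))\rfloor<T$. The hypothesis implies $T/\Phi(\mathbf p)\ge6$. Thus $m\ge T/(3\Phi(\mathbf p))$, and so $mp_{\min}\ge8\ln(2kT)$. By (7) and a union bound, the event
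$$
G=\Big\{\tfrac m2\,\mathbf p\le\widetilde{\mathbf N}(m)\le2m\,\mathbf p\Big\}
$$
has probability at least $1-1/T$.

Suppose that $G$ holds. Every count at time $m$ is at least $4\ln(2kT)\ge\ln(kT^2)$, so $\tau_1\le m$. For $t\le m$, monotonicity gives $\Phi(\widetilde{\mathbf N}(t))\le2m\Phi(\mathbf p)\le T$, so $\tau>m$ by (6). For $m<t<\tau$, we have $\tau_1<t<\tau_2$, so again $\Phi(\widetilde{\mathbf N}(t))\le T$.

Consequently, $\mathbf u=\mathbf N(\tau-1)$ satisfies both $\Phi(\mathbf u)\le T$ and $\mathbf u\ge\frac m2\mathbf p$. Lemma 4.1, monotonicity and (5) yield
$$
1+M_j\ \ge\ \phi_j(\mathbf u)\ \ge\ \frac m2\,\Phi(\mathbf p)\,q_j^*\ \ge\ \frac{Tq_j^*}6 .
$$

Now condition on the sequence drawn in advance. This fixes $\tau$, the first $\tau$ subpopulations, and the distribution from which the others are independently drawn. The sequence is independent of the randomness of the rewards and subroutines. Conditionally, EETC is therefore a history-free policy with expected counts $M_j$. On $G$, Lemma 3.2 and (1) bound its conditional regret by
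$$
K\sum_jp_j\sqrt{\frac{6n}{Tq_j^*}}=K\sqrt{\frac{6n}T}\,\|\mathbf p\|_{2/3}.
$$
Outside $G$ the regret is at most $1$, which contributes at most $1/T$. ∎
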